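# Double, Single or No Acceleration: The Tight Communication Complexity of Scafflix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scafflix combines local training with explicit personalization and gives each client its own stepsize. Its known guarantee is $O(\sqrt{\kappa_{\max}}\log\epsilon^{-1})$ communication rounds, where $\kappa_{\max}$ is the worst local condition number and personalization enters only the logarithm. We determine the best rate that any tuning of Scafflix can achieve, for the mean error and for the mean squared error. The bounds match up to universal constants, for all client constants and personalization weights. The two answers differ. In mean error, new stepsizes make Scafflix optimal among span algorithms, and personalization can remove the dependence on the condition number altogether. In mean square, this gain can be impossible for every tuning. For three or more equally conditioned clients, every moment above the second loses the acceleration of local training as well.

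## 1 Introduction

In Federated Learning (FL), $n$ clients hold private losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and train through a server, with as few communication rounds as possible. In the explicit personalization model of Gasanov et al. (2022), client $i$ computes $x_i^\star=\arg\min f_i$ and chooses a weight $\alpha_i$. The clients then solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\tilde f_i(x),\qquad \tilde f_i(x):=f_i\big(\alpha_ix+(1-\alpha_i)x_i^\star\big).\tag{FLIX}$$

Given the solution $x^\star$, client $i$ deploys $\alpha_ix^\star+(1-\alpha_i)x_i^\star$. A small $\alpha_i$ means strong personalization.

Yi, Condat and Richtárik (2023) proposed Scafflix for this problem. It extends Scaffnew (Mishchenko et al., 2022), a *Local Training* (LT) method that communicates with probability $p$ after each gradient step, by allowing individual stepsizes $\gamma_i$. They prove that $O(\sqrt{\kappa_{\max}}\log(\Psi^0/\epsilon))$ expected rounds suffice in mean square. They call this double acceleration: LT gives the square root, and personalization reduces the initial gap $\Psi^0$. The rate in their theorem does not involve the $\alpha_i$, and a single badly conditioned client determines it. This leads to our question:

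> *How fast can Scafflix be with the best individual stepsizes, and can personalization improve the rate itself?*

The answer depends on which moment of the error is measured. Suppose that $n\ge3$ clients share the constants $L$ and $\mu$. Set $\kappa=L/\mu$ and $\vartheta=1-\max_i\alpha_i^2/\sum_i\alpha_i^2$. For fixed $r$, the best possible coefficient of $\log\epsilon^{-1}$ in the number of rounds is as follows.

| Moment of the error | Best tuning of Scafflix | Acceleration |
|---|---|---|
| $1\le r<2$ | $\Theta(\sqrt{1+\vartheta\kappa})$ | from LT and personalization |
| $r=2$ | $\Theta(\sqrt\kappa)$ | from LT only |
| $r>2$ | $\Theta(\kappa)$ | none |

Thus the rate can be doubly accelerated, but here no mean-square analysis can show it. Theorem 1 gives the first two rows for arbitrary client constants. Its lower bounds cover all positive stepsizes and all $p$.

## 2 Related work

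### 2.1 Local training with random communication

Mishchenko et al. (2022) proved the $O(\sqrt\kappa\log\epsilon^{-1})$ bound for Scaffnew. GradSkip (Maranjyan et al., 2022) reduces the local work of well-conditioned clients, while its round complexity still depends on $\kappa_{\max}$. Hu and Huang (2023) sharpened the analysis for a small common stepsize. They also showed that gradient noise need not cost a power of $1/\epsilon$ in communication, and our Corollary 2 extends this observation. These are mean-square upper bounds, as is the result of Yi et al. (2023), the closest work to ours. We use the Lyapunov function of Yi et al.

Method-specific lower bounds were recently proved for Local SGD (Patel et al., 2026) and SCAFFOLD (Tovmasyan et al., 2026) under Hessian similarity. We know of none that covers all tunings of Scafflix.

That a random linear recursion can be stable in low moments and unstable in high ones is classical (Kesten, 1973), and has been studied for SGD (Gürbüzbalaban et al., 2021). Our upper bounds recover decay that is invisible in a single step, in the spirit of hypocoercivity (Villani, 2009).

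### 2.2 Personalization and optimal methods

Hanzely et al. (2020) found the optimal complexity of personalization by a quadratic penalty. Gasanov et al. (2022) analyzed gradient descent on (FLIX) and left the optimal method open. For identical client constants, Arjevani and Shamir (2015) proved an $\Omega(\sqrt\kappa\log\epsilon^{-1})$ bound for span algorithms. Our Proposition 1 is a direct adaptation of their construction.

The order $\sqrt{\kappa_{\rm opt}}$ below can also be obtained from accelerated proximal gradient descent (Nesterov, 2013), by treating one client as the proximal term. For two functions, see also Briceño-Arias and Roldán (2026). What is new here is that Scafflix itself attains this order below the second moment, and the determination of what it loses at the second moment.

## 3 Proposed tunings of Scafflix and complexity analysis

> **Algorithm 1** (Scafflix of Yi et al., with exact gradients)
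>
> Choose $\gamma_1,\dots,\gamma_n>0$ and $p\in(0,1]$. Start from $x_i=h_i=0$ and repeat:
>
> 1. Each client computes $\hat x_i=x_i-\frac{\gamma_i}{\alpha_i}\big(\nabla f_i(\alpha_ix_i+(1-\alpha_i)x_i^\star)-h_i\big)$.
> 2. One shared coin is flipped. With probability $p$, the server averages the $\hat x_i$ with weights proportional to $\alpha_i^2/\gamma_i$ and returns the result $\bar x$. The clients then set $h_i\leftarrow h_i+\frac{p\alpha_i}{\gamma_i}(\bar x-\hat x_i)$ and $x_i\leftarrow\bar x$. Otherwise they set $x_i\leftarrow\hat x_i$.

**Assumption 1** (client profile). We have $n\ge2$ and $\alpha_i\in(0,1]$. Each $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex, with $L_i>\mu_i>0$. We call $(\alpha_i,L_i,\mu_i)_{i=1}^n$ the *profile*, and set $\kappa_{\max}=\max_iL_i/\mu_i$.

Let $\bar x_k$ be the server model after the $k$-th communication, with $\bar x_0=0$. The personalized model of client $i$ then has error $\alpha_i\|\bar x_k-x^\star\|$.

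**Definition 1** (complexity in $L^r$). Fix a profile and $r\ge1$. A tuning $(\gamma_1,\dots,\gamma_n,p)$ *achieves $S\ge1$ in $L^r$* if, for every $d$ and all functions with this profile, there is $C_f<\infty$ such that

$$\big(\mathbb E\|\bar x_k-x^\star\|^r\big)^{1/r}\le C_f(1-1/S)^k\qquad\text{for all }k\ge0.$$

We write $\mathcal T_r$ for the infimum of such $S$ over all tunings.

The function $\tilde f_i$ has constants $\ell_i=\alpha_i^2L_i$ and $m_i=\alpha_i^2\mu_i$. Let $\ell=\sum_i\ell_i$ and $m=\sum_im_i$, and number the clients so that $\ell_1=\max_i\ell_i$. Define the *capped* constants $\hat\ell_i=\min(\ell_i,\ell-\ell_i)$. Only client 1 can be affected by the cap, and $\hat\ell_i=\ell_i\le\hat\ell_1$ for $i\ge2$. Set

$$\kappa_{\rm avg}=\frac\ell m,\qquad \kappa_{\rm cap}=1+\Big(\text{second largest of }\frac{\hat\ell_1}{m_1},\dots,\frac{\hat\ell_n}{m_n}\Big),$$

$$\kappa_{\rm sq}=\min(\kappa_{\rm avg},\kappa_{\rm cap}),\qquad \kappa_{\rm opt}=1+\frac{\sum_i\hat\ell_i}{m}.$$

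Ties are counted with multiplicity. Since $\hat\ell_j\le\sum_{i\ne j}\hat\ell_i$ for every $j$, we have $\kappa_{\rm opt}\le2\kappa_{\rm sq}\le2\kappa_{\max}$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line. In particular, they do not depend on $n$.

**Theorem 1** (tight communication complexity). *For every profile,*

$$c\sqrt{\kappa_{\rm opt}}\le\mathcal T_r\le\frac{C}{2-r}\sqrt{\kappa_{\rm opt}}\qquad(1\le r<2),\tag{1}$$

$$c\sqrt{\kappa_{\rm sq}}\le\mathcal T_2\le C\sqrt{\kappa_{\rm sq}},\tag{2}$$

$$c\,\frac{r-2}{r}\,\kappa_{\rm sq}\le\mathcal T_r\le\kappa_{\rm avg}\qquad(r>2).\tag{3}$$

*The lower bounds already hold for quadratic functions on $\mathbb R^2$.*

So there are two ways to improve on $\kappa_{\max}$: average the client constants, or cap them and discard the worst ratio. In mean square one has to choose between the two. Below the second moment, capping and averaging can be combined. For fixed $r>2$, the two sides of (3) match whenever $\kappa_{\rm avg}=O(\kappa_{\rm cap})$.

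We now give the tunings. We write $\gamma_i=p\alpha_i^2/w_i$, where the $w_i>0$ are aggregation weights with sum $w$. We call $p$ *admissible* if $p\le1/2$ and $\gamma_i\le1/L_i$ for all $i$. Given $S$, we use two families of weights.

- **Averaged weights.** Set $w_i=\dfrac{\ell_i}{S}+\dfrac{Sm\,m_i}{m-m_1}$ for $i\ge2$, and $w_1=\sum_{i\ge2}w_i$.
- **Capped weights.** Let $j$ maximize $\hat\ell_j/m_j$. Set $w_i=\hat\ell_i/S$ for $i\ne j$, and $w_j=\sum_{i\ne j}w_i$.

In both families, one client receives exactly half of the weight. Up to a constant factor, the Lyapunov function of Yi et al. after the $k$-th communication is

$$\Psi_k=\|\bar x_k-x^\star\|^2+\sum_i\frac{\|\alpha_ih_i-\nabla\tilde f_i(x^\star)\|^2}{w\,w_i}.$$

**Theorem 2** (explicit tunings). *Under Assumption 1, the following hold for all $k\ge0$.*

*(a) With averaged weights, $S=2\sqrt{\kappa_{\rm opt}}$ and any admissible $p$,*
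$$\mathbb E\sqrt{\Psi_k}\le2(1-c/S)^{\lfloor k/2\rfloor}\sqrt{\Psi_0}.$$

*(b) With averaged weights, $S=2\sqrt{\kappa_{\rm avg}}$ and $p=1/S$,*
$$\mathbb E\Psi_k\le(1-c/S)^{\lfloor k/2\rfloor}\Psi_0.$$

*(c) With capped weights, $S=\sqrt{\kappa_{\rm cap}}$ and any admissible $p$, the inequality in (b) holds.*

By Markov's inequality, (a) is also a high-probability guarantee, with logarithmic dependence on the failure probability. The gain requires no additional local work. Indeed, $p=1/\max(S,\kappa_{\rm avg}/S)$ is admissible in (a), and it gives $O(\kappa_{\rm avg}\log\epsilon^{-1})$ expected gradient steps per client.

These improvements do require new parameters.

**Corollary 1** (the standard tuning). *Let $\gamma_i=1/L_i$ and $p=1/\sqrt{\kappa_{\max}}$. For every profile, any $S$ achieved in $L^1$ satisfies $S\ge c\sqrt{\kappa_{\max}}$. Suppose also that two clients have condition number $\kappa_{\max}$, that $r>2$, and that $\sqrt{\kappa_{\max}}>12r/(r-2)$. Then $\mathbb E|\bar x_k-x^\star|^r$ grows exponentially for some quadratic functions on $\mathbb R$.*

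Taking $\alpha_i\equiv1$ and identical constants, this divergence applies to Scaffnew itself.

**Corollary 2** (stochastic gradients). *Replace $\nabla f_i$ by conditionally unbiased estimates of variance at most $\sigma_i^2$. Set $\bar\sigma^2=\sum_i\alpha_i^2\sigma_i^2/(ww_i)$. For admissible $p$, this changes $\bar x_k$ by at most $\bar\sigma\sqrt{kp}$ in $L^2$. Hence, with $p\le\epsilon^2/(k\bar\sigma^2)$, tunings (a) and (c) reach error $2\epsilon$, in $L^1$ and $L^2$ respectively, after $k=O\big(S\log(2+\sqrt{\Psi_0}/\epsilon)\big)$ rounds.*

Finally, changing the algorithm does not improve (1). We use the *span algorithms* of Arjevani and Shamir (2015, Assumption 1). Starting from zero, each client may use linear combinations, local gradients, exact local proximal steps and minimization, and products with its diagonally shifted Hessian or the inverse. Between rounds it may do so any finite number of times. In each round, all computed vectors may be shared. Every realization of Scafflix is such an algorithm.

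**Proposition 1** (other algorithms). *For every profile, there are a number $Q\ge\max(1,\kappa_{\rm opt}/3)$ and quadratic functions on the space of square-summable sequences such that the output $x$ of any $k$-round span algorithm satisfies*
$$\|x-x^\star\|\ge\Big(\frac{\sqrt Q-1}{\sqrt Q+1}\Big)^{k+1}\|x^\star\|>0.$$

## 4 Examples

### 4.1 Why the second moment is critical

The following heuristic explains the proofs. The number $T$ of local steps in a round is geometric with mean $1/p$. Suppose that two clients see almost no curvature during a round, and that the errors in their control variates cancel in the average. They drift apart for $T$ steps, and the next communication multiplies these errors by about $1-pT$.

For small $p$, this factor has mean absolute value close to $2/e$, second moment $1-p$, and absolute moments of any fixed higher order above one. The error therefore dies quickly in $L^1$, persists in $L^2$, and grows in $L^r$ for $r>2$.

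### 4.2 The effect of personalization

Suppose that $n\ge3$ and all clients share $L$ and $\mu$. Then $\kappa_{\rm avg}=\kappa$, $\kappa_{\rm cap}=1+\kappa$, and $1+\vartheta\kappa\le\kappa_{\rm opt}\le1+2\vartheta\kappa$. Theorem 1 gives the table in the introduction.

The next table lists orders of magnitude for three clients with $\mu_i=1$ and large $\kappa$. The previous guarantee is $\sqrt\kappa$ in every row.

| $(L_i)$ | $(\alpha_i^2)$ | $\kappa_{\rm avg}$ | $\kappa_{\rm cap}$ | $\mathcal T_1$ | $\mathcal T_2$ |
|---|---|---|---|---|---|
| $(\kappa,2,2)$ | $(1,1,1)$ | $\kappa$ | $1$ | $1$ | $1$ |
| $(2,\kappa,\kappa)$ | $(1,\frac1\kappa,\frac1\kappa)$ | $1$ | $\kappa$ | $1$ | $1$ |
| $(\kappa,\kappa,\kappa)$ | $(1,\frac1\kappa,\frac1\kappa)$ | $\kappa$ | $\kappa$ | $1$ | $\sqrt\kappa$ |
| $(\kappa,\kappa,\kappa)$ | $(\frac1\kappa,\frac1\kappa,\frac1\kappa)$ | $\kappa$ | $\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |

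The last two rows show that more personalization can make the optimal rate much worse. The four condition numbers of Section 3 depend on the $\alpha_i$ only through their ratios. So personalizing all clients by a common factor never changes the order of $\mathcal T_1$ or $\mathcal T_2$.

## 5 Conclusion

We determined how far individual stepsizes can take Scafflix. In mean square, $\kappa_{\max}$ can be replaced by $\min(\kappa_{\rm avg},\kappa_{\rm cap})$, and by nothing of smaller order. In lower moments, a retuned Scafflix is optimal among span algorithms for every profile. We did not optimize the universal constants. For $r>2$, our bounds leave a gap when $\kappa_{\rm cap}\ll\kappa_{\rm avg}$.

## A From Scafflix to a recursion over rounds

For any tuning, put $q=1-p$, $w_i=p\alpha_i^2/\gamma_i$, $\omega_i=w_i/w$ and $u_i=\sqrt{\omega_i}$. Thus $u\in\mathbb R^n$ is a unit vector. Let $W=I-uu^\top$. Matrices of size $n$ act on $(\mathbb R^d)^n$ through the client index. We write $u^\top\xi=\sum_iu_i\xi_i$ and $uz=(u_iz)_i$, and $\xi_A$ is the restriction of $\xi$ to a set $A$ of clients. Define

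$$\xi_i=u_i(x_i-x^\star),\qquad \eta_i=\frac{u_i}{w_i}\big(\alpha_ih_i-\nabla\tilde f_i(x^\star)\big),\qquad G_i(\xi_i)=\frac{u_i}{w_i}\big(\nabla\tilde f_i(x_i)-\nabla\tilde f_i(x^\star)\big).$$

Then $G_i(0)=0$, and $G_i$ is the gradient of an $a_i$-strongly convex and $b_i$-smooth function, where

$$a_i=\frac{m_i}{w_i}=\frac{\gamma_i\mu_i}{p},\qquad b_i=\frac{\ell_i}{w_i}=\frac{\gamma_iL_i}{p}.$$

A round starts from a state $(z,\eta)$, where $z=\bar x-x^\star$. By substitution, Algorithm 1 becomes

$$\xi^0=uz,\qquad \xi^{t+1}=\xi^t+p\big(\eta-G(\xi^t)\big),\qquad X=\xi^T,\qquad z^+=u^\top X,\qquad \eta^+=\eta-WX.\tag{4}$$

Here $\Pr(T=t)=pq^{t-1}$ for $t\ge1$, independently across rounds. The condition $u^\top\eta=0$ holds initially and is preserved, and $\Psi=\|z\|^2+\|\eta\|^2$. A superscript $(k)$ refers to the round that starts after $k$ communications.

We will use

$$\mathbb E[1-pT]=0,\qquad \mathbb E(1-pT)^2=q\le1,\qquad \mathbb E|1-pT|\le\tfrac34.\tag{5}$$

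For the last bound, let $E$ be $p$ times the sum of $T$ independent standard exponential variables. Then $E$ is standard exponential and $\mathbb E[E\mid T]=pT$. Jensen's inequality gives $\mathbb E|1-pT|\le\mathbb E|1-E|=2/e$.

## B Proof of Theorem 2

In this section $p$ is admissible, so $p\le1/2$ and $pb_i\le1$. The initial state is arbitrary subject to $u^\top\eta=0$. The map $I-pG$ is nonexpansive, so $\xi^t$ grows at most linearly in $t$ and all expectations are finite.

**Lemma 1** (one round). *Condition on $(z,\eta)$. Let $X'=\xi^{T-1}$ and $\Gamma=G(X')$, and set*
$$D_i=\mathbb E\big[2\langle\Gamma_i,X_i'\rangle-p\|\Gamma_i\|^2\big]+p\|\eta_i\|^2,\qquad D=\sum_iD_i.$$
*Then $\mathbb E\Psi^+=\Psi-D$, and*

$$\eta_i=\mathbb EX_i-u_iz+\mathbb E\Gamma_i,\tag{6}$$
$$\omega_i\|z\|^2=\mathbb E\|X_i\|^2-2\langle\eta_i,\mathbb EX_i\rangle+D_i,\tag{7}$$
$$D_i\ge\max\Big\{p\|\eta_i\|^2,\ \frac{\mathbb E\|\Gamma_i\|^2}{b_i},\ \frac{a_i}2\mathbb E\|X_i\|^2\Big\}.\tag{8}$$

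*Proof.* Let $\varphi$ have at most quadratic growth. The geometric law gives $\mathbb E\varphi(X')=p\varphi(uz)+q\mathbb E\varphi(X)$, that is,
$$\mathbb E[\varphi(X)-\varphi(X')]=p\big(\mathbb E\varphi(X)-\varphi(uz)\big).$$
We also have $X_i-p\eta_i=X_i'-p\Gamma_i$. Taking $\varphi(\xi)=\xi_i$ gives (6). Taking $\varphi(\xi)=\|\xi_i\|^2$ and expanding $\|X_i-p\eta_i\|^2=\|X'_i-p\Gamma_i\|^2$ gives (7).

Since $W\eta=\eta$, we have $\Psi^+=\|X-\eta\|^2$. Summing (7) over $i$ yields $\mathbb E\Psi^+=\Psi-D$.

Cocoercivity and strong convexity give $\langle\Gamma_i,X_i'\rangle\ge\max(\|\Gamma_i\|^2/b_i,\ a_i\|X_i'\|^2)$. As $pb_i\le1$, it follows that $D_i\ge\mathbb E\langle\Gamma_i,X_i'\rangle+p\|\eta_i\|^2$. Together with $\mathbb E\|X_i'\|^2\ge q\mathbb E\|X_i\|^2$, this proves (8). ∎

Let $\mathcal E=\Psi_0-\mathbb E\Psi_2=D^{(0)}+\mathbb ED^{(1)}$ be the expected decrease over two rounds. The next lemma bounds the whole state using only part of it.

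**Lemma 2** (two rounds). *Let $S\ge1$. Suppose that $b_i\le S$ for $i\ge2$, and that $b_1\le S$ or $\omega_1\ge1/4$. Let $A$ be a set of clients with $\sum_{i\in A}\omega_i=1/2$. Let $P$ be the orthogonal projector onto $\{v:v_A=0,\ u^\top v=0\}$, and put $N(X)=\|X_A\|^2+\|PX\|^2$. Then*
$$\Psi_0\le CU,\qquad U:=S\mathcal E+\mathbb EN(X^{(0)})+\mathbb EN(X^{(1)}).$$

*Proof.* Sum (7) over $A$ in round $k\in\{0,1\}$ and take expectations. The Cauchy–Schwarz inequality and $\mathbb E\|\eta^{(k)}\|^2\le\Psi_0$ give
$$\mathbb E\|z^{(k)}\|^2\le Z:=2U+4\sqrt{\Psi_0U}.$$
By orthogonal decomposition,
$$\|X\|^2=N(X)+2\|u^\top X-u_A^\top X_A\|^2\le3N(X)+4\|u^\top X\|^2.$$
Since $u^\top X^{(0)}=z^{(1)}$, we obtain $\mathbb E\|X^{(0)}\|^2\le3\mathbb EN(X^{(0)})+4Z$.

The constraint $u^\top\eta=0$ implies $\omega_1\|\eta\|^2\le\sum_{i\ge2}\|\eta_i\|^2$. Under either hypothesis on client 1, it follows that $\|\eta\|^2\le4\sum_{i:\,b_i\le S}\|\eta_i\|^2$. By (6) and (8),
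$$\|\eta^{(0)}\|^2\le12\big(\mathbb E\|X^{(0)}\|^2+\|z^{(0)}\|^2+S\mathcal E\big)\le36U+60Z.$$
Hence $\Psi_0\le36U+61Z=158U+244\sqrt{\Psi_0U}$, which gives $\Psi_0\le245^2U$. ∎

It suffices to prove a contraction over two rounds from an arbitrary state. The Markov property then allows iteration. Odd $k$ is covered because $\Psi_k$ and $\sqrt{\Psi_k}$ are supermartingales.

**Proof of (c).** We check the hypotheses of Lemma 2.

- If $i\notin\{1,j\}$, then $b_i=S$.
- If $j\ne1$, then $w_j\ge\hat\ell_1/S\ge\ell_j/S$, so $b_j\le S$.
- For client 1 there are three cases. If $j=1$, then $\omega_1=1/2$. If $j\ne1$ and $\hat\ell_1=\ell_1$, then $b_1=S$. Otherwise $w_1=(\ell-\ell_1)/S\ge\sum_{i\notin\{1,j\}}w_i$, so $\omega_1\ge1/4$.

Take $A=\{1,\dots,n\}\setminus\{j\}$, so that $P=0$. For $i\in A$ we have $a_i=Sm_i/\hat\ell_i\ge1/S$. By (8), $U\le3S\mathcal E$. Lemma 2 gives $\mathcal E\ge c\Psi_0/S$. ∎

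**An estimate for the averaged weights.** In both (a) and (b), $S^2\ge(\ell-\ell_1)/m$. Therefore $w_1=(\ell-\ell_1)/S+Sm\in[Sm,2Sm]$, and

$$\omega_1=\tfrac12,\qquad b_1\le\frac{\kappa_{\rm avg}}S,\qquad \sum_i\omega_ia_i=\frac mw\ge\frac1{4S},\qquad b_i\le S\ \text{ and }\ a_i\le\frac1S\quad(i\ge2).$$

In particular, the probability in (b) is admissible. Let $\Pi$ be the orthogonal projector onto $\{v:v_1=0,\ u^\top v=0\}$. We claim that $A$ can be chosen so that

$$N(X)\le8S\sum_ia_i\|X_i\|^2+9\|\Pi X\|^2.\tag{9}$$

If $a_1\ge1/(4S)$, take $A=\{1\}$. Then $P=\Pi$, and (9) holds. Otherwise $\sum_{i\ge2}\omega_ia_i\ge1/(8S)$, and we take $A=\{2,\dots,n\}$, so that $P=0$. Write $X_i=u_i\zeta+(\Pi X)_i$ for $i\ge2$. Then $N(X)=\frac12\|\zeta\|^2+\|\Pi X\|^2$, and (9) follows from
$$\frac{\|\zeta\|^2}{8S}\le\sum_{i\ge2}a_i\|u_i\zeta\|^2\le2\sum_{i\ge2}a_i\|X_i\|^2+\frac2S\|\Pi X\|^2.$$

Next, since $\Pi u=0$, the recursion (4) gives

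$$\Pi X=pT\,\Pi\eta-J,\qquad \Pi\eta^+=(1-pT)\Pi\eta+J,\qquad J:=p\sum_{t<T}\Pi G(\xi^t).\tag{10}$$

Set $g_t=\sqrt{pq^t}\,\|\Pi G(\xi^t)\|$. Then $\sum_tg_t^2=\mathbb E\|\Pi\Gamma\|^2\le SD$ by (8), because $\Pi$ ignores client 1. Young's convolution inequality yields

$$\mathbb E\|J\|^2\le\sum_{t\ge0}\Big(p\sum_{t'\le t}q^{(t-t')/2}g_{t'}\Big)^2\le\Big(\frac p{1-\sqrt q}\Big)^2\sum_tg_t^2\le4SD.\tag{11}$$

Let $y_k=\|\Pi\eta^{(k)}\|$. From (5), (10) and (11), for $k\in\{0,1\}$,
$$\mathbb E\|\Pi X^{(k)}\|^2\le4\mathbb Ey_k^2+8S\mathcal E,\qquad \mathbb Ey_1^2\le2y_0^2+8S\mathcal E,\qquad \mathbb Ey_{k+1}\le\tfrac34\mathbb Ey_k+2\sqrt{S\mathcal E}.$$
The first two bounds, with (8) and (9), give $U\le C(S\mathcal E+y_0^2)$. By Lemma 2 and the third bound, there is a universal $K\ge1$ such that

$$\sqrt{\Psi_0}\le K\big(\sqrt{S\mathcal E}+y_0\big),\qquad \mathbb Ey_2\le\tfrac9{16}y_0+4\sqrt{S\mathcal E}.\tag{12}$$

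**Proof of (b).** Since $p=1/S$, (8) gives $y_0^2\le\|\eta^{(0)}\|^2\le S\mathcal E$. Then (12) gives $\mathcal E\ge\Psi_0/(4K^2S)$. ∎

**Proof of (a).** Let $\delta=1/(100K)$ and define a new Lyapunov function
$$\Phi_k=\sqrt{\Psi_k}+\frac\delta Sy_k.$$
It satisfies $\sqrt{\Psi_k}\le\Phi_k\le2\sqrt{\Psi_k}$. We may assume $\Psi_0>0$. Put $v=\sqrt{S\mathcal E/\Psi_0}$. By concavity, $\mathbb E\sqrt{\Psi_2}\le\sqrt{\Psi_0}-\mathcal E/(2\sqrt{\Psi_0})$. By (12), $y_0/\sqrt{\Psi_0}\ge1/K-v$, and therefore

$$\frac{S(\Phi_0-\mathbb E\Phi_2)}{\sqrt{\Psi_0}}\ge\frac{v^2}2+\delta\Big(\frac7{16K}-5v\Big)\ge\frac{7\delta}{16K}-\frac{25\delta^2}2=\frac{5\delta}{16K}.$$

Thus $\mathbb E\Phi_2\le(1-c/S)\Phi_0$. ∎

## C Hard instances for an arbitrary tuning

Now the $\gamma_i>0$ and $p\in(0,1]$ are arbitrary. Fix $\lambda_i\in[a_i,b_i]$ and a state $(z,\eta)$ with $u^\top\eta=0$. Consider
$$\tilde f_i(x)=\frac{w_i\lambda_i}2\|x+z\|^2-\frac{w_i}{u_i}\langle\eta_i,x\rangle.$$
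Up to an additive constant, this arises from $f_i=\frac{w_i\lambda_i}{2\alpha_i^2}\|\cdot-x_i^\star\|^2$ with $x_i^\star=\arg\min\tilde f_i$. These $f_i$ satisfy Assumption 1. The solution is $x^\star=-z$, so Algorithm 1 starts exactly at the state $(z,\eta)$, and $G_i(\xi_i)=\lambda_i\xi_i$. Identifying $\mathbb R^2$ with $\mathbb C$, we may use complex states.

Each round now applies an independent random linear map, determined by

$$X_i=\frac{\eta_i}{\lambda_i}+(1-p\lambda_i)^T\Big(u_iz-\frac{\eta_i}{\lambda_i}\Big).\tag{13}$$

Set $\beta_i=1+q\lambda_i$ and $\nu_i=q(1-p\lambda_i)/\beta_i^2$. If $q|1-p\lambda_i|<1$, summing geometric series gives
$$\mathbb E(1-p\lambda_i)^T=\frac{1-p\lambda_i}{\beta_i},\qquad \mathbb E\big[pT(1-p\lambda_i)^T\big]=\frac{1-p\lambda_i}{\beta_i^2}.$$
Hence

$$\mathbb EX_i=u_iz+\frac{\eta_i-\lambda_iu_iz}{\beta_i},\qquad \mathbb E[(1-pT)X_i]=\nu_i(\lambda_iu_iz-\eta_i).\tag{14}$$

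**Lemma 3** (stability). *If the tuning achieves some $S$ in $L^1$, then $q(pb_i-1)<1$ for all $i$, and $p\ell\le3w$.*

*Proof.* Take $\lambda_i=b_i$, $z=1$ and $\eta=0$. Then $z^+=\sum_i\omega_i(1-pb_i)^T$. If $q(pb_i-1)\ge1$ for some $i$, the even values of $T$ already give $\mathbb E|z^+|=\infty$. This proves the first claim.

If $p\le1/2$, the first claim gives $pb_i\le3$, so $p\ell/w=p\sum_i\omega_ib_i\le3$. If $p>1/2$, consider the event that the first $k$ rounds all have $T=1$. It has probability $p^k$, and on it $z^{(k)}=(1-p\ell/w)^k$. Thus $p|1-p\ell/w|\le1$, and again $p\ell/w\le3$. ∎

The first claim makes (14) valid for all $\lambda_i\in[a_i,b_i]$.

**Lemma 4** (first moment). *If the tuning achieves $S$ in $L^1$, then for all $\lambda\in\prod_j[a_j,b_j]$ and all $i$,*
$$1+\beta_i\sum_{j\ne i}\omega_j\lambda_j\le642\,S\sum_j\omega_j\lambda_j.\tag{15}$$

*Proof.* By continuity, we may assume that the $\lambda_i$ are distinct. Let $\lambda_\iota$ be the largest, and put $\beta'=\max_{i\ne\iota}\beta_i$. For complex $s$ with $s\beta_i\ne1$ for all $i$, define
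$$F(s)=\sum_i\omega_i\frac{\lambda_i-s\beta_i}{1-s\beta_i}=1+\sum_i\omega_i\frac{\lambda_i-1}{1-s\beta_i}.$$

*Step 1: every zero of $F$ has $|s|\ge1/S$.* Take $z=1$ and $\eta_i=u_i(\lambda_i-s\beta_i)/(1-s\beta_i)$. Then $u^\top\eta=F(s)=0$, and (14) gives $\mathbb EX=(1-s)u+s\eta$. Hence $\mathbb E(z^+,\eta^+)=(1-s)(z,\eta)$. By independence, $\mathbb Ez^{(k)}=(1-s)^k$. It follows that $|1-s|\le1-1/S$.

*Step 2: $\beta'\le2S$.* This is clear if $\beta'\le2$. Otherwise $q>0$ and the two largest $\lambda_i$ exceed $1$. Then $F$ runs continuously from $-\infty$ to $+\infty$ on the interval $(1/\beta_\iota,1/\beta')$. Step 1 gives $\beta'\le S$.

*Step 3: the largest curvature.* Let $\Lambda=\sum_{i\ne\iota}\omega_i\lambda_i$ and $B=\sum_{i\ne\iota}\omega_i\beta_i$. We compare $g(s)=(1-s\beta_\iota)F(s)$ with the polynomial
$$g_0(s)=\omega_\iota(\lambda_\iota-s\beta_\iota)+(1-s\beta_\iota)(\Lambda-sB)=c_0-c_1s+c_2s^2.$$
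Its coefficients are
$$c_0=\sum_i\omega_i\lambda_i,\qquad c_1=\sum_i\omega_i\beta_i+\beta_\iota\Lambda\ge1+\beta_\iota\Lambda,\qquad c_2=\beta_\iota B.$$

Suppose that $\varrho:=c_0/c_1\le1/(640S)$. On the disc $|s|\le64\varrho$, Step 2 gives $|s|\beta'\le1/5$. So $g$ extends analytically to this disc, and $|(1-s\beta_i)^{-1}-1|\le1/4$ for $i\ne\iota$. Consequently,
$$|g(s)-g_0(s)|\le\tfrac14(1+|s|\beta_\iota)(\Lambda+|s|B)\le\tfrac14\big(c_0+c_1|s|+c_2|s|^2\big).$$

If $16\varrho c_2\le c_1$, take the circle $|s|=4\varrho$ and the monomial $M(s)=-c_1s$. Otherwise take $|s|=64\varrho$ and $M(s)=c_2s^2$. In both cases, the moduli of the other two terms of $g_0$ sum to at most $|M|/2$ on the circle. Therefore, on that circle,
$$|g-M|\le\big(\tfrac12+\tfrac38\big)|M|<|M|.$$

By Rouché's theorem, $g$ has a zero with $|s|\le64\varrho\le1/(10S)$. This zero is not $1/\beta_\iota$: the value of $g$ there is $\omega_\iota(\lambda_\iota-1)$, and $\lambda_\iota=1$ would give $1/\beta_\iota\ge1/2$. So it is a zero of $F$, which contradicts Step 1.

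We conclude that $1+\beta_\iota\Lambda\le640Sc_0$, which proves (15) for $i=\iota$. For $i\ne\iota$, the left side of (15) is at most $1+2Sc_0\le642Sc_0$. ∎

The mean of the iterates cannot detect the effect described in Section 4.1, because $\mathbb E[1-pT]=0$. We detect it by correlating the iterates with the product of these factors.

**Lemma 5** (higher moments). *Suppose that $q(pb_i-1)<1$ for all $i$. Let the $\lambda_i\in[a_i,b_i]$ be distinct, and suppose that the second smallest, $\lambda'$, satisfies $p+2\lambda'<1$. Then there is a quadratic instance on $\mathbb R$ such that, for all $r\ge2$ and $k\ge0$,*
$$\big(\mathbb E|z^{(k)}|^r\big)^{1/r}\ge\Big(\frac{1-p-2\lambda'}{1-\tau}\Big)^k,\qquad\tau:=\frac{r-2}{4r}.$$

*Proof.* The function $\lambda\mapsto q(1-p\lambda)/(1+q\lambda)^2$ is strictly decreasing on $[0,1/p]$ and negative beyond. So the two largest $\nu_i$ correspond to the two smallest $\lambda_i$, which are below $1/2$. Both of these $\nu_i$ are at least
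$$(1-p)(1-p\lambda')(1-2q\lambda')\ge1-p-2\lambda'.$$
Between them, the function
$$H(\nu)=\sum_i\omega_i\frac{\nu_i(\lambda_i-1)}{\nu-\nu_i}$$
runs continuously from $-\infty$ to $+\infty$. Choose $\nu$ in that interval with $H(\nu)=1$.

Set $v_i=u_i\nu_i(\lambda_i-1)/(\nu-\nu_i)$, so that $u^\top v=1$. Start from $z=1$ and $\eta=u-v=-Wv$. By (14),
$$\mathbb E[(1-pT)X_i]=\nu_i\big((\lambda_i-1)u_i+v_i\big)=\nu v_i.$$
Since $\mathbb E[1-pT]=0$, this gives $\mathbb E[(1-pT)(z^+,\eta^+)]=\nu(z,\eta)$. By independence of the rounds,
$$\mathbb E\Big[z^{(k)}\prod_{j<k}\big(1-pT^{(j)}\big)\Big]=\nu^k.$$

Let $r'=r/(r-1)$. Interpolating between $L^1$ and $L^2$ and using (5), we get $\|1-pT\|_{L^{r'}}\le(3/4)^{1-2/r}\le1-\tau$. Hölder's inequality now gives $\nu^k\le\|z^{(k)}\|_{L^r}(1-\tau)^k$. ∎

## D Proof of Theorem 1

**Upper bounds.** For $1\le r<2$, Hölder's inequality gives
$$\mathbb E\Psi_k^{r/2}\le\big(\mathbb E\sqrt{\Psi_k}\big)^{2-r}\big(\mathbb E\Psi_k\big)^{r-1}.$$
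Since $\mathbb E\Psi_k\le\Psi_0$, Theorem 2(a) gives the upper bound in (1). Theorem 2(b) and (c) give the upper bound in (2).

For (3), take $p=1$ and $\gamma_i=1/L_i$. Then $\bar x_k$ follows gradient descent on $\sum_i\tilde f_i$ with stepsize $1/\ell$. This contracts the distance to $x^\star$ by the factor $1-1/\kappa_{\rm avg}$.

**Lower bounds.** Suppose that a tuning achieves $S$ in $L^r$, and hence in $L^1$. Lemma 4 with $\lambda_i=a_i$ gives $w\le642Sm$. Combined with Lemma 3, this gives

$$p\,\kappa_{\rm avg}\le CS.\tag{16}$$

If $p>1/2$, all three lower bounds follow from (16). So let $p\le1/2$. Lemma 4 with $\lambda_i=b_i$, where $\beta_i\ge b_i/2$, gives

$$\hat\ell_i\le\frac{2\ell_i(\ell-\ell_i)}{\ell}\le CSw_i\qquad\text{for all }i.\tag{17}$$

Summing over $i$ yields $\sum_i\hat\ell_i\le CS^2m$. This proves the lower bound in (1).

Now let $r\ge2$, let $a'$ be the second smallest $a_i$, and put $\theta=\max(\tau,1/S)$. We claim that $p+2a'\ge\theta$. This is clear if $p+2a'\ge1$. Otherwise, apply Lemma 5 with distinct $\lambda_i\to a_i$ to obtain
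$$1-p-2a'\le(1-\tau)(1-1/S)\le1-\theta.$$

There are now two cases.

- If $p\ge\theta/2$, then (16) gives $\kappa_{\rm avg}\le CS/\theta$.
- If $a'\ge\theta/4$, then $w_i\le4m_i/\theta$ for all clients but at most one. Then (17) gives $\kappa_{\rm cap}\le CS/\theta$.

In both cases $\kappa_{\rm sq}\le CS/\theta$. Using $\theta\ge1/S$ proves the lower bound in (2), and using $\theta\ge\tau$ proves the one in (3). ∎

## E Proofs of the corollaries and of Proposition 1

**Corollary 1.** The first claim is trivial if $\kappa_{\max}<4$. Otherwise $p\le1/2$, and (17) with $i=2$ gives $\sqrt{\kappa_{\max}}=b_2\le CS$. For the second claim, $p+2a'=3/\sqrt{\kappa_{\max}}<\tau$. Apply Lemma 5 with distinct $\lambda_i$ close to $a_i$. ∎

**Corollary 2.** Consider one iteration with local iterate $\hat\xi$. With probability $p$, the vector $W\hat\xi$ is subtracted from both $\hat\xi$ and $\eta$. Expanding the squares gives the identity used by Mishchenko et al. and Yi et al.:

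$$\mathbb E_{\rm coin}\big[\|\xi_{\rm new}\|^2+\|\eta_{\rm new}\|^2\big]=\|\hat\xi-p\eta\|^2+(1-p^2)\|\eta\|^2.\tag{18}$$

The communication step is linear, so (18) also applies to the difference between a noisy run and an exact run with the same coins. The map $I-pG$ is nonexpansive, and the noise in $G$ is centered with variance at most $\bar\sigma^2$. Hence the squared distance between the two runs increases by at most $p^2\bar\sigma^2$ per iteration, in conditional expectation.

The iteration $t_k$ of the $k$-th communication has mean $k/p$. Optional stopping and Fatou's lemma give the bound $kp\bar\sigma^2$. The last assertion follows from Theorem 2, because $\Psi_0$ and $\bar\sigma$ depend on the weights but not on $p$. ∎

**Remark** (counting iterations). Yi et al. bound the Lyapunov function $\psi_t=\|\xi\|^2+\|\eta\|^2$ after $t$ iterations, and count $pt$ rounds. Our mean-square lower bound also limits bounds of this form, in their range $\gamma_i\le1/L_i$.

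In that range, $\psi_t$ is a supermartingale by (18). Also $\|X\|\le\|z\|+pT\|\eta\|$, so $\Psi^+\le2e^{2pT}\Psi$. Let $t=\lfloor k/(20p)\rfloor$. The event $t_k<t$ has probability at most $\binom tkp^k\le(e/20)^k$, and on it $\Psi_k\le(2e^{1/10})^k\Psi_0$. Optional stopping on the complementary event gives
$$\mathbb E\Psi_k\le\mathbb E\psi_t+2^{-k}\Psi_0.$$
By (2), any guarantee $\mathbb E\psi_t\le C_f(1-\zeta)^t$ for a profile therefore has $1+p/\zeta\ge c\sqrt{\kappa_{\rm sq}}$.

**Proposition 1.** Let $\Delta_i=\ell_i-m_i$, $\Delta=\sum_i\Delta_i-\max_i\Delta_i$ and $Q=1+\Delta/m$. Then $Q\ge\max(1,(\ell-\ell_1)/m)\ge\kappa_{\rm opt}/3$.

Sort the clients by decreasing $\Delta_i$ and assign them alternately to two groups. In each group, the $\Delta_i$ sum to at least $\Delta/2$. We can therefore choose $s_i\in[0,\Delta_i/2]$ with sum $\Delta/4$ in each group. Writing $x[j]$ for coordinates, define the convex, $2$-smooth functions
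$$V_0(x)=\tfrac12(x[1]-1)^2+\tfrac12\sum_{j\ge1}(x[2j]-x[2j+1])^2,\qquad V_1(x)=\tfrac12\sum_{j\ge1}(x[2j-1]-x[2j])^2.$$
For client $i$ in group $g\in\{0,1\}$, take $\tilde f_i=\frac{m_i}2\|\cdot\|^2+s_iV_g$. This arises from $f_i(y)=\tilde f_i\big(x_i^\star+(y-x_i^\star)/\alpha_i\big)$ with $x_i^\star=\arg\min\tilde f_i$, and $f_i$ satisfies Assumption 1.

With the convention $x[0]=1$, the optimality conditions read
$$m\,x[j]+\tfrac\Delta4\big(2x[j]-x[j-1]-x[j+1]\big)=0\qquad(j\ge1).$$
Hence $x^\star[j]=\rho^j$, where $\rho=(\sqrt Q-1)/(\sqrt Q+1)$.

The Hessian of each $f_i$ is block diagonal, with blocks of at most two consecutive coordinates. Its minimizer is zero in group 1. In group 0 it is supported on the block formed by the first coordinate alone. So the local operations between two communications extend the common support by at most one coordinate. After $k$ rounds and a final local phase, the output is supported on the first $k+1$ coordinates. Its distance to $x^\star$ is therefore at least $\rho^{k+1}\|x^\star\|$. ∎
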